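# No Simple Dimension Separates the $1/n$ and $\log(n)/n$ Universal Rates of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Xu (2024) proved that empirical risk minimization (ERM) has four universal rates in the realizable case: $e^{-n}$, $1/n$, $\log(n)/n$ and arbitrarily slow. Cardinality decides the first boundary between these rates, and VC dimension decides the last. The middle boundary is described by an infinite sequence, and they asked whether a simple combinatorial quantity can replace it.

We show that it cannot. For every Borel invariant of concept classes, there are two classes of planar quadrants on which the invariant agrees, although the first has all its learning curves below $(2+o(1))/n$ and the second has rate $\log(n)/n$. There is also a computable class of rate $\log(n)/n$ on which every computable distribution has a curve of order at most $1/n$. We then determine how close ordinary dimensions can come. Finiteness of the star number is the best sufficient condition they can give for the rate $1/n$, and finiteness of a new *split star number* is the best necessary condition. Finally, we show that the star number is finite exactly when both the class and its dual are universally learned by ERM at rate $1/n$.

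## 1 Introduction

PAC theory describes learning rates that are uniform over distributions, and it describes them through integer-valued dimensions. The VC dimension decides whether ERM learns uniformly (Blumer et al., 1989). The star number decides whether its uniform rate is $1/n$ or $\log(n)/n$ (Hanneke, 2016). Universal learning (Bousquet et al., 2021) instead fixes the distribution and follows its learning curve as the sample grows.

Hanneke and Xu (2024) classified the universal rates of ERM by three kinds of infinite sequences, and reduced two of the three to classical quantities. A class has an infinite eluder sequence exactly when it is infinite, and an infinite VC-eluder sequence exactly when its VC dimension is infinite. This paper is about the third kind, which separates $1/n$ from $\log(n)/n$.

Throughout, $\mathbb N=\{1,2,\dots\}$ and the instance space $\mathcal X$ is countable, so no measurability issues arise. A distribution $P$ on $\mathcal X\times\{0,1\}$ is *realizable* for $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ if $\inf_{h\in\mathcal H}\mathrm{er}_P(h)=0$, where $\mathrm{er}_P(h)=P\{(x,y):h(x)\ne y\}$. The version space $V_n(\mathcal H)$ consists of the concepts consistent with $n$ independent examples from $P$.

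**Definition 1 (Linear class).** The learning curve of the worst-case ERM is
$$\mathcal E_P(n)=\mathbb E\sup_{h\in V_n(\mathcal H)}\mathrm{er}_P(h).$$
We call $\mathcal H$ *linear* if $\mathcal E_P(n)=O(1/n)$ for every realizable $P$, with a constant that may depend on $P$.

**Definition 2 (Stars).** Let $c:\mathcal X\to\{0,1\}$. Points $x_1,\dots,x_s$ form a *star set* of $\mathcal H$ centered at $c$ if there are witnesses $h_1,\dots,h_s\in\mathcal H$ with $h_i(x_j)\ne c(x_j)$ exactly when $i=j$. Let $\mathfrak s_c(\mathcal H)$ be the supremum of such $s$. The *star number* is $\mathfrak s(\mathcal H)=\sup_c\mathfrak s_c(\mathcal H)$.

Write $V_{F,c}=\{h\in\mathcal H:h=c\text{ on }F\}$. An *infinite star-eluder sequence* consists of a center $c$ and sets $Y_1,Y_2,\dots$ such that each $Y_k$ is a star set of size $k$, centered at $c$, of $V_{Y_1\cup\dots\cup Y_{k-1},c}$.

Hanneke and Xu showed that a class is linear exactly when it has no infinite star-eluder sequence, and that a linear class can have infinite star number. Their Remarks 3 and 10 leave the following open.

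**Question 1.** Is linearity decided by some simple combinatorial quantity?

### 1.1 Basic examples

Let $T=\{(k,i):1\le i\le k\}$, and call the $k$ pairs with first coordinate $k$ the $k$-th *block*. For $a,b\in\{0,1\}$, define a $T\times T$ matrix by
$$K_{ab}\big((k,i),(l,j)\big)=\begin{cases}a&l<k,\\ \mathbf 1[i=j]&l=k,\\ b&l>k.\end{cases}$$
We read a matrix as a class, with rows as concepts and columns as instances. The classes $K_{00},K_{11},K_{01},K_{10}$ are Examples 3, 17, 18 and 19 of Hanneke and Xu (2024). A *finite pattern* of $\mathcal H$ is a finite matrix $(h_i(x_j))$ with $h_i\in\mathcal H$ and $x_j\in\mathcal X$.

**Example 1 (Singletons).** The class $K_{00}$ is the class of singletons. It is not linear.

**Example 2 (Two staircases).** The class $K_{10}$ is linear and $K_{01}$ is not. They have the same finite patterns, since finitely many blocks of either can be placed, in reverse order, inside large blocks of the other.

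Example 2 rules out quantities that depend only on the finite patterns. It does not settle Question 1, because other simple properties tell the two classes apart. For instance, every concept of $K_{10}$ has finite support. A negative answer has to cover all such properties.

**Example 3 (Quadrants).** A *quadrant* is the indicator of $(-\infty,a]\times(-\infty,b]$, a conjunction of two thresholds. Quadrants have VC dimension two. Whether they are linear on a set $\mathcal X\subseteq\mathbb Q^2$ depends on $\mathcal X$, and we will show that the sets on which they are linear do not form a Borel family.

### 1.2 Main results

We give "simple" a very wide meaning. Represent a countable class by a matrix in $\{0,1\}^{\mathbb N\times\mathbb N}$, allowing repeated rows and columns, and give this space the product topology.

**Definition 3 (Borel invariant).** A *Borel invariant* is a Borel map from $\{0,1\}^{\mathbb N\times\mathbb N}$ to a Polish space that is unchanged by permuting rows or columns.

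Examples are the cardinality, the VC, Littlestone and eluder dimensions, the star number, the whole growth function, and the set of all finite patterns. So is every property built from the entries $h(x)$ by quantifiers over concepts and instances and by countable Boolean operations. A countable list of Borel invariants is again a Borel invariant.

**Theorem 1 (No Borel invariant decides the rate).** *For every Borel invariant $D$, there are countable classes $\mathcal H,\mathcal H'$ of quadrants on subsets of $\mathbb Q^2$ such that $D(\mathcal H)=D(\mathcal H')$ and the following hold:*

- *For every $P$ realizable for $\mathcal H$, there are $C,\gamma>0$ with $\mathcal E_P(n)\le\frac{2}{n+1}+Ce^{-\gamma n}$ for all $n$.*
- *For some $P$ realizable for $\mathcal H'$, we have $\mathcal E_P(n)\ge\frac{\ln n}{10n}$ for infinitely many $n$.*

*Moreover, the set of matrices representing linear classes is complete coanalytic ($\mathbf\Pi^1_1$-complete).*

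**Remark 1.** The theorem says that the quantifier over infinite sequences in the known characterization cannot be removed. It does not exclude ordinal-valued quantities. For a countable linear class, the finite star-eluder sequences form a well-founded tree, whose rank is a countable ordinal. Trees of bounded rank form a Borel set, so Theorem 1 shows that these ranks are unbounded below $\omega_1$.

The distributions that witness the slower rate can be out of reach of any simulation.

**Theorem 2 (The lower bound cannot be made constructive).** *There is a class of VC dimension two, given by a computable matrix, with exact universal ERM rate $\log(n)/n$, such that*
$$\mathcal E_P(n)\le\frac2{n+1}+Ce^{-\gamma n}$$
*for every realizable $P$ whose set of atoms is hyperarithmetic. Here $C,\gamma>0$ depend on $P$. In particular, the bound holds for every realizable distribution that is computable or can be sampled by a randomized algorithm.*

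We next ask what ordinary dimensions can still achieve.

**Definition 4 (Finitary dimension and split star number).** A *finitary dimension* assigns to each class a value $D(\mathcal H)\in[0,\infty]$, with $D(\mathcal H)\le D(\mathcal H')$ whenever every finite pattern of $\mathcal H$ is a finite pattern of $\mathcal H'$.

The *split star number* $\mathfrak s_{\rm split}(\mathcal H)$ is the least $k\ge1$ for which there are a decomposition $\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_k$ and centers $c_1,\dots,c_k$ with $\mathfrak s_{c_r}(\mathcal H_r)\le k$ for all $r$. It is infinite if no such $k$ exists.

**Theorem 3 (The best finitary conditions).** *Both $\mathfrak s$ and $\mathfrak s_{\rm split}$ are finitary dimensions, and*
$$\mathfrak s(\mathcal H)<\infty\ \Longrightarrow\ \mathcal H\text{ is linear}\ \Longrightarrow\ \mathfrak s_{\rm split}(\mathcal H)<\infty .$$
*No finitary dimension $D$ improves either implication:*

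- *If every class with $D<\infty$ is linear, then $D<\infty$ implies $\mathfrak s<\infty$.*
- *If every linear class has $D<\infty$, then $\mathfrak s_{\rm split}<\infty$ implies $D<\infty$.*

The proof gives the following table. The examples in the last two rows are checked in Appendix A.

| Case | Is every class with only patterns of $\mathcal H$ linear? | Is some class with all patterns of $\mathcal H$ linear? | Examples |
|---|---|---|---|
| $\mathfrak s<\infty$ | yes | yes | thresholds |
| $\mathfrak s_{\rm split}<\infty=\mathfrak s$ | no | yes | axis-parallel boxes |
| $\mathfrak s_{\rm split}=\infty$ | no | no | unions of two intervals; halfspaces in dimension three |

The last two theorems explain the failure of the star number. We say that $\mathcal H$ *contains* $K_{ab}$ if there are $h_u\in\mathcal H$, $x_t\in\mathcal X$ and one bit $\sigma$ with $h_u(x_t)=K_{ab}(u,t)\oplus\sigma$ for all $u,t\in T$. The *dual* $\mathcal H^*$ of a countable class is obtained by transposing its matrix.

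**Theorem 4 (Forbidden classes and duality).** *The following hold:*

- *$\mathcal H$ is linear if and only if it contains neither $K_{00}$ nor $K_{01}$.*
- *$\mathfrak s(\mathcal H)<\infty$ if and only if $\mathcal H$ contains none of $K_{00},K_{01},K_{10}$.*
- *For countable $\mathcal H$, we have $\mathfrak s(\mathcal H)<\infty$ if and only if both $\mathcal H$ and $\mathcal H^*$ are linear.*

Combined with Hanneke (2016), the third bullet says that ERM has *uniform* rate $O(1/n)$ on a countable class exactly when it has *universal* rate $O(1/n)$ on the class and on its dual.

**Theorem 5 (The star number or nothing).** *Let $\mathscr C$ be the family of countable classes that omit a given list, possibly infinite, of finite patterns. Exactly one of the following holds:*

- *A class in $\mathscr C$ is linear if and only if its star number is finite.*
- *Every Borel invariant takes the same value on some linear class and some nonlinear class in $\mathscr C$.*

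*The second case occurs exactly when $K_{10}$ or its complement belongs to $\mathscr C$.*

The class $K_{10}$ has VC dimension two. So the star number answers Question 1 in VC dimension one, and the dimension in Theorem 1 is the smallest possible.

### 1.3 Related works

**Universal rates.** The closest work is Hanneke and Xu (2024), which supplies the star-eluder characterization and the four matrices $K_{ab}$. It refutes two specific candidates for Question 1, the star number and the star-eluder dimension. In the agnostic case, cardinality and VC dimension decide all the ERM rates (Hanneke and Xu, 2025). The realizable boundary is still described there by star-eluder sequences. Optimal universal rates are governed by infinite trees (Bousquet et al., 2021, 2023; Hanneke and Moran, 2026), and Bousquet et al. (2021) already use ordinal ranks and analytic sets in that setting.

**The star number.** The star number is due to Hanneke and Yang (2015). Hanneke (2024) studied the minimum of $\mathfrak s_c$ over centers and related it to intersection-closed classes and sample compression. Our split star number is a finite-union version of that minimum. Ramsey arguments extract stars or thresholds from eluder sequences in Li et al. (2022) and in Claim 1 of Hanneke and Xu (2024). Polynomial bounds for VC classes appear in *Shattering, Stars, and Thresholds* (2026). Our Lemma 3 is an infinite version for blocks.

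**Limits of dimensions.** Ben-David et al. (2019) ruled out dimensions of finite character for a general learning problem, and Definition 4 is in that spirit. Other impossibility results concern distribution learning (Lechner and Ben-David, 2024) and autoregressive learning (Hanneke, Mehalel and Moran, 2026). Calvert (2015) located PAC learnability in the arithmetic hierarchy. The tools from logic that we use are classical and are stated in Section 4.

## 2 Technical overview

The main construction stacks finite stars along an arbitrary linear order. In the language of order theory, it is a linear sum of antichains.

**Definition 5 (The class of a linear order).** Let $L$ be a nonempty countable linear order, and let $\mathcal X_L=L\times T$. Its blocks are $B_{\ell,k}=\{(\ell,k,i):1\le i\le k\}$, ordered first by $\ell$ and then by $k$. The class $\mathcal H_L=\{h_u:u\in\mathcal X_L\}$ is given by
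$$h_u(x)=1\iff x=u\ \text{ or the block of }x\text{ precedes the block of }u.$$

When $L$ has one element, $\mathcal H_L=K_{10}$. All our upper bounds use the standard leave-one-out argument (Haussler, Littlestone and Warmuth, 1994) in the following form. A supremum over an empty version space is zero.

**Lemma 1 (Leave-one-out).** *Fix a class $\mathcal G$, a distribution $P$ and a set $Z$ of labeled examples. Call a term of a finite sequence of examples* exposed *if it lies in $Z$ and some $g\in\mathcal G$ errs on it and on no other term. If no finite sequence of atoms of $P$ has more than $k$ exposed terms, then*
$$\mathbb E\sup_{g\in V_n(\mathcal G)}P\{(x,y)\in Z:g(x)\ne y\}\le\frac k{n+1}.$$
*In particular, suppose that the atoms of $P$ are labeled by $c$, and that every star set of $\mathcal G$ centered at $c$ within the support has size at most $k$. Then $\mathbb E\sup_{g\in V_n(\mathcal G)}\mathrm{er}_P(g)\le k/(n+1)$.*

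*Proof sketch of Theorems 1–5.* On $\mathcal H_L$, false negatives always cost at most $2/(n+1)$. False positives disappear exponentially fast if some block is the first to carry a negative label. On the other hand, an infinite descending sequence in $L$ produces $K_{01}$. So $\mathcal H_L$ is linear exactly when $L$ is a well-order, and Theorems 1 and 2 follow from the difficulty of recognizing well-orders.

A Ramsey argument shows that every class with infinite star number contains some $K_{ab}$. This gives Theorems 4 and 5.

For Theorem 3, a linear class has bounded stars near each center, and compactness gives a finite splitting. Conversely, from a finite splitting we arrange all the finite patterns in ascending staircases that converge to the good centers.

The lemmas are proved in Appendix B.

## 3 Forbidden classes and duality

The first bullet of Theorem 4 needs a lower bound, a Ramsey lemma and an upper bound. Lemmas 2 and 5 are versions of Lemmas 5 and 4 of Hanneke and Xu (2024). We prove them to keep the paper self-contained.

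**Lemma 2 ($\log(n)/n$ lower bound).** *If $\mathcal H$ contains $K_{00}$ or $K_{01}$, then some realizable $P$ has $\mathcal E_P(n)\ge\ln(n)/(10n)$ for infinitely many $n$.*

**Lemma 3 (Ramsey lemma for blocks).** *Let $M:T\times T\to\{0,1\}$ satisfy $M(u,t)=\mathbf 1[u=t]$ whenever $u$ and $t$ share a block. Then there are bits $a,b$ and an injection $\varphi:T\to T$, sending successive blocks into strictly increasing blocks, such that $M(\varphi(u),\varphi(t))=K_{ab}(u,t)$.*

**Lemma 4 (Stars are locally bounded).** *Suppose that $\mathcal H$ has no infinite star-eluder sequence. For every center $c$ and every $\mathcal X'\subseteq\mathcal X$, there are a finite $F\subseteq\mathcal X'$ and an integer $k$ such that every star set of $V_{F,c}$ centered at $c$ and contained in $\mathcal X'$ has size at most $k$.*

**Lemma 5 ($1/n$ upper bound).** *A class with no infinite star-eluder sequence is linear.*

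*Proof of Theorem 4.* Suppose that $\mathcal H$ has a sequence of star sets whose sizes tend to infinity. By discarding at most half of each set, make its center constant on it. Pass to a subsequence on which this constant is a fixed bit $\sigma$, and thin further to get sizes $1,2,3,\dots$. We obtain points $x_t$ and witnesses $h_t$, for $t\in T$, such that $M(u,t)=h_u(x_t)\oplus\sigma$ satisfies the hypothesis of Lemma 3. Hence $\mathcal H$ contains some $K_{ab}$.

If the star sets come from a star-eluder sequence, each witness agrees with the center on all earlier sets, so $a=0$. Together with Lemmas 5 and 2, this gives the cycle
$$\text{not linear}\Rightarrow\text{infinite star-eluder sequence}\Rightarrow\text{contains }K_{00}\text{ or }K_{01}\Rightarrow\text{not linear}.\tag{1}$$
This proves the first bullet.

For the second bullet, a class containing any $K_{ab}$ has star sets of every size. Conversely, infinite star number gives some $K_{ab}$ by the first paragraph. In $K_{11}$, the rows $(k,2)$ and columns $(k,1)$, for $k\ge2$, form the complement of an infinite identity matrix. So a class containing $K_{11}$ also contains $K_{00}$.

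Transposition fixes $K_{00}$ and exchanges $K_{01}$ with $K_{10}$. The third bullet therefore follows from the first two. ∎

## 4 Impossibility results

We use three classical facts. Let $\mathrm{LO}\subseteq\{0,1\}^{\mathbb N\times\mathbb N}$ be the closed set of linear orders on $\mathbb N$, and let $\mathrm{WO}$ be the set of well-orders.

- **(F1)** $\mathrm{WO}$ is $\mathbf\Pi^1_1$-complete, and in particular is not Borel (Kechris, 1995, Theorem 27.12).
- **(F2)** Every isomorphism-invariant Borel subset of $\mathrm{LO}$ is the set of models of a sentence of $\mathcal L_{\omega_1\omega}$, which is first-order logic with countable conjunctions and disjunctions (Lopez-Escobar, 1965; Kechris, 1995, Theorem 16.8). Such a sentence has countable quantifier rank.
- **(F3)** There is a computable linear order on $\mathbb N$ that is not a well-order but has no hyperarithmetic infinite descending sequence (see Harrison, 1968).

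### 4.1 Learning curves of $\mathcal H_L$

**Lemma 6 (Quadrant representation).** *The set $\mathcal X_L$ can be embedded in $\mathbb Q^2$ so that $h_u$ is the quadrant with corner $u$. For $L\in\mathrm{LO}$, the image is a Borel function of $L$. The VC dimension of $\mathcal H_L$ is two.*

We identify $\mathcal X_L$ with its image. For a distribution $P$ on $\mathcal X_L\times\{0,1\}$, put
$$N(P)=\{\ell\in L: ((\ell,k,i),0)\text{ is an atom of }P\text{ for some }k,i\}.$$

**Lemma 7 ($2/n$ upper bound).** *Let $P$ be realizable for a class of quadrants on $\mathcal X_L$. If $N(P)$ is empty or has a least element, then $\mathcal E_P(n)\le 2/(n+1)+Ce^{-\gamma n}$ for some $C,\gamma>0$ and all $n$.*

If $\ell_1>\ell_2>\cdots$ in $L$, then the rows and columns $(\ell_k,k,i)$ of $\mathcal H_L$ form $K_{01}$. Lemmas 2 and 7 therefore give
$$\mathcal H_L\text{ is linear}\iff\text{the class of all quadrants on }\mathcal X_L\text{ is linear}\iff L\text{ is a well-order}.\tag{2}$$
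With (F1) and Lemma 6, this proves the claim in Example 3.

### 4.2 Borel invariants

Write $\omega^\alpha\cdot M$ for the order obtained by replacing each element of $M$ with a copy of the ordinal $\omega^\alpha$. The next lemma is a classical back-and-forth fact going back to Karp (1965). We include a proof.

**Lemma 8 (Indistinguishable orders).** *If $M$ is a linear order with a least element, then $\omega^\alpha$ and $\omega^\alpha\cdot M$ satisfy the same $\mathcal L_{\omega_1\omega}$ sentences of quantifier rank at most $\alpha$.*

*Proof of Theorem 1.* Fix a bijection between $\mathbb N\times T$ and $\mathbb N$. Then $L\mapsto\mathcal H_L$ is a continuous map from $\mathrm{LO}$ to matrices. Isomorphic orders give matrices that differ by permutations of rows and columns.

Let $U_1,U_2,\dots$ be a countable base of the space in which $D$ takes its values. Each set $\{L:D(\mathcal H_L)\in U_i\}$ is Borel and invariant, so by (F2) it is defined by a sentence $\phi_i$. Choose a countable ordinal $\alpha\ge1$ bounding the quantifier ranks of all the $\phi_i$.

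Let $M$ consist of a least element followed by the negative integers. Let $L,L'\in\mathrm{LO}$ have order types $\omega^\alpha$ and $\omega^\alpha\cdot M$. By Lemma 8, they agree on every $\phi_i$. The sets $U_i$ separate points, so $D(\mathcal H_L)=D(\mathcal H_{L'})$.

Since $L$ is a well-order, Lemma 7 applies to every distribution realizable for $\mathcal H_L$. Since $L'$ has an infinite descending sequence, Lemma 2 applies to $\mathcal H_{L'}$.

Finally, containing $K_{00}$ or $K_{01}$ asserts the existence of a bit and two maps $T\to\mathbb N$ satisfying a closed condition. It is therefore an analytic property, and linearity is coanalytic by Theorem 4. Completeness follows from (2) and (F1). ∎

### 4.3 Computable distributions and hereditary families

*Proof of Theorem 2.* Take $L$ from (F3). The matrix of $\mathcal H_L$ is computable. Its rate is at least $\log(n)/n$ by Lemma 2, and at most $\log(n)/n$ by the VC bound (Blumer et al., 1989).

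If the atoms of $P$ form a hyperarithmetic set, then $N(P)$ is hyperarithmetic. Suppose that $N(P)$ is nonempty and has no least element. Repeatedly taking its numerically first element that is $L$-below the current one gives a hyperarithmetic descending sequence, which is impossible. So Lemma 7 applies.

A computable or samplable distribution has a computably enumerable set of atoms, and such sets are hyperarithmetic. ∎

*Proof of Theorem 5.* Suppose that neither $K_{10}$ nor its complement belongs to $\mathscr C$. Then no member of $\mathscr C$ contains $K_{10}$, and the first two bullets of Theorem 4 give the first case.

Suppose that $K_{10}\in\mathscr C$. A finite pattern of $\mathcal H_L$ involves finitely many blocks, and these can be placed in order inside sufficiently large blocks of $K_{10}$. Hence every $\mathcal H_L$ belongs to $\mathscr C$, and the proof of Theorem 1 gives the second case. If the complement of $K_{10}$ belongs to $\mathscr C$, complement all labels and apply the same argument to the composition of $D$ with complementation.

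The two cases are exclusive because the star number is a Borel invariant. ∎

## 5 The best finitary conditions

**Lemma 9 (Finite splitting).** *The split star number is a finitary dimension, and it is finite for every linear class.*

**Lemma 10 (Converse to finite splitting).** *If $\mathfrak s_{\rm split}(\mathcal H)=k<\infty$, then there is a class $\mathcal G$ having every finite pattern of $\mathcal H$ such that every $P$ realizable for $\mathcal G$ satisfies*
$$\mathcal E_P(n)\le \frac{k^2}{n+1}+Ce^{-\gamma n}$$
*for some $C,\gamma>0$ and all $n$.*

*Proof of Theorem 3.* The star number is finitary by definition. The first implication follows from Lemma 1. The statements about $\mathfrak s_{\rm split}$ that precede the bullets are Lemma 9.

For the first bullet, suppose that $D(\mathcal H)<\infty$ and $\mathfrak s(\mathcal H)=\infty$. As in the proof of Theorem 4, the patterns of $\mathcal H$ include all finite identity matrices or all their complements. So $D$ is finite on $K_{00}$ or on its complement. Neither is linear, which contradicts the hypothesis.

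For the second bullet, suppose that $\mathfrak s_{\rm split}(\mathcal H)<\infty$, and take $\mathcal G$ from Lemma 10. This class is linear, so $D(\mathcal H)\le D(\mathcal G)<\infty$. ∎

## 6 Conclusion and Future Directions

The middle boundary of the ERM tetrachotomy is described by two forbidden infinite classes, and no Borel invariant can replace that description. Among finitary dimensions, the star number and the split star number give the best one-sided conditions.

Two questions remain. We do not know whether infinite split star number is characterized by a short list of unavoidable families of patterns. Also, our hard instances use arbitrary subsets of $\mathbb Q^2$, so they leave open whether an algorithm can determine the ERM rate of a class given by a single semialgebraic formula.

## A Detailed examples

**Example 4 (Boxes).** Axis-parallel boxes on $\mathbb Q^d$ include the singletons, so their star number is infinite. In a star set centered at the all-ones function, each point is omitted by a box containing the others. It is therefore the unique extreme point in one of the $2d$ coordinate directions. Hence $\mathfrak s_{\rm split}\le2d$.

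**Example 5 (Infinite split star number).** On $\mathbb N$, let $h_{p,q,r}$ be the indicator of $[1,p)\cup[q,r)$, for $p<q<r$. These concepts are unions of at most two intervals. They are also halfspaces on the points $(x,x^2,x^3)$, since $h_{p,q,r}(x)=1$ exactly when
$$(x-p+\tfrac12)(x-q+\tfrac12)(x-r+\tfrac12)<0.$$

Split this class into finitely many parts, each with a center. By the pigeonhole principle and Ramsey's theorem for triples, there are $m_0<m_1<\cdots$ on which every center is constant, and such that all triples from this sequence give concepts in one part. Let $Y=\{m_1,\dots,m_s\}$.

- If the center of that part is $0$ on $Y$, then the concepts $h_{m_0,m_i,m_{i+1}}$, for $1\le i\le s$, witness that $Y$ is a star set.
- If the center is $1$ on $Y$, then the concepts $h_{m_i,m_{i+1},m_{s+2}}$ do so.

Since $s$ is arbitrary, $\mathfrak s_{\rm split}=\infty$. By Theorem 3, every class having all these finite patterns is nonlinear, however the patterns are arranged.

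## B Proofs

### B.1 Omitted proofs in Sections 2 and 3

*Proof of Lemma 1.* Draw $z_1,\dots,z_{n+1}$ independently from $P$. Given the first $n$ terms, the supremum in the lemma is at most the conditional probability that $z_{n+1}$ is exposed. By exchangeability, the unconditional probability is at most $k/(n+1)$.

For the last statement, let $Z$ be the set of all examples. The exposed terms are then distinct and form a star set centered at $c$. ∎

*Proof of Lemma 2.* After complementing labels if necessary, assume that $\sigma=0$. Identify $T$ with the corresponding instances, which are distinct because the columns of $K_{00}$ and of $K_{01}$ are distinct.

Set $p_1=1/4$ and $k_0=n_0=1$. Given $p_j$, choose $n_j>n_{j-1}$ so large that
$$k_j=\left\lceil\frac{4p_jn_j}{\ln n_j}\right\rceil\quad\text{and}\quad w_j=\frac{p_j}{k_j}$$
satisfy
$$k_j>k_{j-1},\qquad k_j\ge4\sqrt{n_j},\qquad \frac{\ln n_j}{5n_j}\le w_j\le\frac{\ln n_j}{4n_j}.$$
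Then put $p_{j+1}=\min\{p_j/2,\,1/(8n_j)\}$.

For every $j\ge1$, give mass $w_j$ to each point of block $k_j$. Put the remaining mass on block $1$, and label everything $0$. The concept $h_{(k_j,i)}$ errs on the point $(k_j,i)$, and otherwise can err only on later blocks. Its error lies between $w_j$ and $2p_j$, so $P$ is realizable.

Take a sample of size $n_j$. It meets a block later than $k_j$ with probability at most $2n_jp_{j+1}\le1/4$. Let $W$ be the number of unseen points of block $k_j$. Since $w_j\le1/2$,
$$\mathbb EW=k_j(1-w_j)^{n_j}\ge k_je^{-2w_jn_j}\ge k_jn_j^{-1/2}\ge4.$$
The indicators summed in $W$ have nonpositive covariances, because $1-2w_j\le(1-w_j)^2$. So $\operatorname{Var}W\le\mathbb EW$, and Chebyshev's inequality gives $\mathbb P(W=0)\le1/4$.

Thus, with probability at least $1/2$, some $h_{(k_j,i)}$ is consistent with the sample. It follows that $\mathcal E_P(n_j)\ge w_j/2\ge\ln(n_j)/(10n_j)$. ∎

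*Proof of Lemma 3.* Call a subset of $T$ *thick* if its intersections with the blocks have unbounded size. The sets that are not thick form a proper ideal containing the finite sets. Hence there is a nonprincipal ultrafilter $\mathcal U$ on $T$ all of whose members are thick. Define
$$\alpha(t)=\lim_{v\to\mathcal U}M(v,t),\qquad\beta(t)=\lim_{v\to\mathcal U}M(t,v).$$
There are bits $a,b$ such that $W=\{t:\alpha(t)=a,\ \beta(t)=b\}$ belongs to $\mathcal U$.

Suppose that the images of the first $k-1$ blocks have been chosen and form a finite set $E\subseteq W$. Consider the elements $v\in W$ that lie in a later block than every element of $E$ and satisfy
$$M(v,t)=a\quad\text{and}\quad M(t,v)=b\qquad\text{for all }t\in E.$$
They form a finite intersection of members of $\mathcal U$, and hence a thick set. Choose $k$ of them from one block as the image of block $k$. The resulting map $\varphi$ has the required entries both within blocks and between blocks. ∎

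*Proof of Lemma 4.* Suppose that the conclusion fails for $c$ and $\mathcal X'$. Having chosen $Y_1,\dots,Y_{k-1}\subseteq\mathcal X'$, let $F$ be their union. Then $V_{F,c}$ has a star set $Y_k\subseteq\mathcal X'$ of size $k$ centered at $c$. Continuing gives an infinite star-eluder sequence. ∎

*Proof of Lemma 5.* Let $P$ be realizable, and let $\mathcal X'$ be the set of instances of positive mass. No instance carries both labels, so the atoms are labeled by some function $c$. Take $F$ and $k$ from Lemma 4.

Since $F$ is a finite subset of $\mathcal X'$, the sample contains $F$ except with probability at most $Ce^{-\gamma n}$. When it does, $V_n(\mathcal H)=V_n(V_{F,c})$. Applying Lemma 1 to $V_{F,c}$ gives $\mathcal E_P(n)\le k/(n+1)+Ce^{-\gamma n}$. ∎

### B.2 Omitted proofs in Section 4

*Proof of Lemma 6.* Assign rationals $a_B<b_B$ to each block $B$, so that $b_B<a_{B'}$ whenever $B$ precedes $B'$. To do so, go through these countably many endpoints in a fixed order. Give each the first rational, in a fixed enumeration of $\mathbb Q$, that is compatible with the earlier choices.

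If $B$ has size $k$, place its $i$-th point at
$$\Big(a_B+\frac{i(b_B-a_B)}{k+1},\ \ b_B-\frac{i(b_B-a_B)}{k+1}\Big).$$
Points of one block are incomparable coordinatewise, and each dominates all points of earlier blocks. So $h_u$ is the quadrant with corner $u$.

For $L\in\mathrm{LO}$, the position of each point depends on finitely many comparisons in $L$. Membership of a given point of $\mathbb Q^2$ in the image is thus an open condition on $L$, and the image is a Borel function of $L$.

Quadrants have VC dimension at most two. Two points of a block of size three are shattered by the three concepts of that block together with one concept of a later block. ∎

*Proof of Lemma 7.* We first bound the false negatives. Apply Lemma 1 with $Z$ the set of positive examples. A positive term that is omitted by a quadrant containing all other positive terms must be the unique maximizer of one of the two coordinates among the positive terms. So at most two terms are exposed, and false negatives contribute at most $2/(n+1)$.

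If $N(P)$ is empty, there are no false positives. Otherwise its least element, together with the least suitable $k$, determines a first block $B$ that carries a negative atom. Since $B$ is finite, the sample contains all its negative atoms except with probability at most $Ce^{-\gamma n}$.

On that event, every consistent quadrant omits those atoms. It also omits every later block, since points of later blocks dominate all points of $B$. Earlier blocks carry no negative atoms. So the false positives of every consistent quadrant have mass zero. ∎

*Proof of Lemma 8.* For linear orders $A,B$, possibly empty, define $A\sim_\alpha B$ recursively. It holds if, for every $\beta<\alpha$ and $a\in A$, there is $b\in B$ with
$$A_{<a}\sim_\beta B_{<b}\quad\text{and}\quad A_{>a}\sim_\beta B_{>b},$$
and the same is true with $A$ and $B$ exchanged. Isomorphic orders are related at every level, and $\sim_\alpha$ implies $\sim_\beta$ for $\beta<\alpha$.

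Suppose that two increasing tuples cut two orders into corresponding $\sim_\alpha$-related intervals. By induction on formulas, the tuples satisfy the same formulas of quantifier rank at most $\alpha$. Boolean operations are immediate, and a witness for an existential quantifier is transferred within its interval by the definition of $\sim_\alpha$. In particular, $A\sim_\alpha B$ implies agreement on sentences of rank at most $\alpha$.

Call an order *$\alpha$-divisible* if it has the form $\omega^\alpha\cdot M$, where $M$ has a least element. Such an order is also $\beta$-divisible for every $\beta<\alpha$. It suffices to prove, by induction on $\alpha$, that
$$A+E\sim_\alpha B+E\qquad\text{for all }\alpha\text{-divisible }A,B\text{ and every linear order }E.$$
The case $\alpha=0$ is vacuous. Fix $\beta<\alpha$ and $a\in A+E$.

If $a\in E$, choose the same element of $B+E$. The right parts are identical, and the left parts are $\sim_\beta$-related by induction.

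If $a\in A$, ordinal division gives $A_{<a}\cong\omega^\beta\cdot J+\delta$, where $\delta<\omega^\beta$ and $J$ is empty or has a least element. Choose $b$ in the first copy of $\omega^\alpha$ in $B$, at position $\delta$ if $J$ is empty and at position $\omega^\beta+\delta$ otherwise. Both positions are less than $\omega^\alpha$.

The left parts are then isomorphic, or $\sim_\beta$-related by induction. The part of $\omega^\alpha$ after any point again has type $\omega^\alpha$, so $A_{>a}$ and $B_{>b}$ are $\alpha$-divisible. The right parts $A_{>a}+E$ and $B_{>b}+E$ are therefore $\sim_\beta$-related by induction. The argument with $A$ and $B$ exchanged is the same. ∎

### B.3 Omitted proofs in Section 5

*Proof of Lemma 9.* A splitting with parameter $k$ can be described by a point of the compact space
$$\{1,\dots,k\}^{\mathcal H}\times\big(\{0,1\}^{\mathcal X}\big)^k,$$
which assigns a part to each concept and a center to each part. Each requirement, namely that $k+1$ given concepts do not witness a star on $k+1$ given points in a given part, is closed and involves finitely many coordinates.

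Suppose that every finite pattern of $\mathcal H$ occurs in $\mathcal H'$, and that $\mathfrak s_{\rm split}(\mathcal H')=k$. Any finitely many requirements can be met by pulling back the splitting of $\mathcal H'$. By compactness, all can be met at once. So $\mathfrak s_{\rm split}$ is finitary.

Now let $\mathcal H$ be linear. By (1), it has no infinite star-eluder sequence. Lemma 4 with $\mathcal X'=\mathcal X$ gives, for each $c\in\{0,1\}^{\mathcal X}$, a finite set $F_c$ with $\mathfrak s_c(V_{F_c,c})<\infty$. The open sets $\{f:f=c\text{ on }F_c\}$ cover the compact space $\{0,1\}^{\mathcal X}$. A finite subcover writes $\mathcal H$ as a finite union of classes $V_{F_c,c}$, each with bounded stars at its own center. Hence $\mathfrak s_{\rm split}(\mathcal H)<\infty$. ∎

*Proof of Lemma 10.* Take parts $\mathcal H_r$ and centers $c_r$, for $r\le k$, as in Definition 4. Let $X_1\subseteq X_2\subseteq\cdots$ be finite sets with union $\mathcal X$. The new instance space is $\{(l,x):l\in\mathbb N,\ x\in X_l\}$, and we call $l$ the *level* of $(l,x)$. For $h\in\mathcal H_r$ and $m\in\mathbb N$, define
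$$g_{r,m,h}(l,x)=\begin{cases}c_r(x)&l<m,\\ h(x)&l=m,\\ 1-c_r(x)&l>m.\end{cases}$$
Let $\mathcal G_r$ be the class of these functions for a given $r$, and let $\mathcal G=\bigcup_r\mathcal G_r$. Every finite pattern of $\mathcal H$ occurs in $\mathcal G$ at a sufficiently high level. For fixed $r$ and $m$, there are only finitely many distinct functions $g_{r,m,h}$.

Put $\bar c_r(l,x)=c_r(x)$. We claim that $\mathfrak s_{\bar c_r}(\mathcal G_r)\le k$. Let $Y$ be a star set of $\mathcal G_r$ centered at $\bar c_r$ with $|Y|\ge2$, and let $l$ be its lowest level. A witness $g_{r,m,h}$ for a point at level $l$ must have $m\le l$. It disagrees with $\bar c_r$ at all levels above $m$, so all other points of $Y$ have level at most $m$. This forces $m=l$, and all of $Y$ lies at level $l$. The same reasoning now applies to every point of $Y$, so every witness has $m=l$. Thus $Y$ is a copy of a star set of $\mathcal H_r$ centered at $c_r$, and $|Y|\le k$.

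Let $P$ be realizable for $\mathcal G$, and fix $r$. There are two cases.

- If $\bar c_r$ labels every atom of $P$ correctly, Lemma 1 gives $\mathbb E\sup_{g\in V_n(\mathcal G_r)}\mathrm{er}_P(g)\le k/(n+1)$.
- Otherwise, $\bar c_r$ errs on an atom at some level $l$. Observing this atom removes every $g_{r,m,h}$ with $m>l$. Finitely many members of $\mathcal G_r$ have $m\le l$, and each one with positive error survives with exponentially small probability. So the same expectation is at most $C_re^{-\gamma_rn}$ for some $C_r,\gamma_r>0$.

Summing over the $k$ parts proves the lemma. ∎
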